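# Smoothed complexity of the Variable Metric Forward-Backward algorithm under Gaussian linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Variable Metric Forward-Backward algorithm, with uniformly bounded Majorize-Minimize metrics, for minimizing the sum of a Lipschitz differentiable function and a convex function with bounded domain. The objective is perturbed by a Gaussian linear term of standard deviation $\sigma$, and no Kurdyka-Łojasiewicz property is assumed. Let $r$ be the rank of a quadratic form whose addition makes the objective convex. We prove that the expected number of steps longer than $\varepsilon$ is $O(M\log(1/\varepsilon))$, where $M$ is explicit and, for fixed $r$, polynomial in the dimension and in $1/\sigma$. For convex problems, $M$ grows linearly with the Gaussian width of the domain divided by $\sigma$, and this order is attained. For large $r$ and polynomially small $\sigma$, we construct problems on which, with high probability, every run from a fixed point has length $\sigma^{-\Omega(r)}$, for all metrics within prescribed bounds. In this range, the smoothed complexity is therefore $\sigma^{-\Theta(r)}$. Consequences are drawn for image reconstruction with an injective observation operator.

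## 1 Introduction

This paper is concerned with the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad G_v(x)=F(x)+R(x)-\langle v,x\rangle, \tag{1}$$

where $F$ is differentiable, $R$ is convex, and $v$ is a random vector modelling noise in the data. The Variable Metric Forward-Backward (VMFB) algorithm alternates a gradient step on the smooth part and a proximal step on $R$, in a metric that may change at each iteration.

Chouzenoux, Pesquet and Repetti [1], building on [2], proved that an inexact form of this algorithm generates sequences of finite length when the objective satisfies the Kurdyka-Łojasiewicz (KL) inequality. Convergence rates follow from the KL exponent [3, 4], and lower bounds for such classes of functions are studied in [5]. These estimates involve constants which are rarely known. Without the KL property, descent sequences may fail to converge [6], and the available rates for convex problems are sublinear [7].

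It is known that degenerate behaviour is exceptional. Almost every linear perturbation of a convex or semi-algebraic problem is well behaved [8, 9], and linear convergence of the proximal point algorithm is generic [10]. These statements are qualitative. They leave open the question that matters in large scale applications: how many iterations are needed at a given noise level and in a given dimension?

This is a question of smoothed analysis [11]. Polynomial smoothed bounds are available for particular problems, such as gradient methods on matrix games [12], low-rank quasi-concave minimization [13], and local search for the maximum cut [14]. We answer it for the VMFB algorithm on Problem (1), when $\nabla F$ is Lipschitz continuous, $\operatorname{dom}R$ is bounded, the metrics are uniformly bounded, and $v\sim\mathcal N(0,\sigma^2 \mathrm I_N)$.

- If the nonconvexity is confined to $r$ directions, the expected number of steps longer than $\varepsilon$ is at most of order
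$$\Big(90+\frac{180\rho D}{\sigma\sqrt r}\Big)^{r}\Big(1+\frac{w}{\sigma}\Big)\log\frac1\varepsilon .$$
Here $\rho$ is the modulus of nonconvexity, $D$ is the radius of the domain in these directions, and $w$ is its Gaussian width. The first factor is absent for convex problems. The starting point and the metrics may depend on $v$ (Theorem 3.1).
- The exponential dependence on $r$ is unavoidable when $r$ is large and $\sigma\sqrt N\le r^{-10}$. This holds from a fixed starting point, and no choice of metrics within prescribed bounds removes it (Theorem 4.1).

Section 2 states the assumptions and recalls the algorithm. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 applies the analysis to image reconstruction.

## 2 Optimization method and noise model

### 2.1 Background and assumptions

Throughout, $g$ is a standard Gaussian vector of $\mathbb R^N$ and $v$ is distributed as $\sigma g$, with $\sigma>0$. We write $\partial G_v(x)=\nabla F(x)+\partial R(x)-v$. A point $x$ is *critical* if $0\in\partial G_v(x)$.

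**Assumption 2.1.**

(i) $R$ is proper, lower semicontinuous and convex, and $\operatorname{dom}R$ is bounded.

(ii) $F\colon\mathbb R^N\to\mathbb R$ is differentiable, and $\nabla F$ is $L$-Lipschitz on $\operatorname{dom}R$, with $L>0$.

**Assumption 2.2.** There exist $\rho>0$, $D>0$ and an orthogonal projector $P$ of rank $r$ such that $F+R+\frac\rho2\|P\cdot\|^2$ is convex and $P(\operatorname{dom}R)$ lies in a ball of radius $D$.

**Remark 2.1.** Assumption 2.2 only fixes notation. It always holds with $r=N$ and $\rho=L$, and it holds with $r=0$ for convex problems.

The *Gaussian width* of the domain is
$$w=\mathsf E\sup_{x\in\operatorname{dom}R}\langle g,x\rangle .$$
It is at most $\sqrt N$ times the radius of the domain.

### 2.2 Inexact Variable Metric Forward-Backward algorithm

We use the algorithm of [1]. Starting from $x_0\in\operatorname{dom}R$, iteration $k$ finds $y_k$ and $t_k\in\partial R(y_k)$ satisfying (2a) and (2b), and then applies (2c):

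$$R(y_k)+\langle y_k-x_k,\nabla F(x_k)-v\rangle+\gamma_k^{-1}\|y_k-x_k\|_{A_k}^2\le R(x_k), \tag{2a}$$
$$\|\nabla F(x_k)-v+t_k\|\le\tau\|y_k-x_k\|_{A_k}, \tag{2b}$$
$$x_{k+1}=x_k+\lambda_k(y_k-x_k). \tag{2c}$$

Here $\tau>0$, $A_k$ is symmetric, and $\|x\|_{A}^2=\langle x,Ax\rangle$.

**Assumption 2.3.** There are positive constants $\underline\nu,\overline\nu,\underline\lambda,\overline\eta$ such that, for every $k$:

(i) $\underline\nu\,\mathrm I_N\preceq A_k\preceq\overline\nu\,\mathrm I_N$;

(ii) $F(x)\le F(x_k)+\langle x-x_k,\nabla F(x_k)\rangle+\frac12\|x-x_k\|^2_{A_k}$ for every $x\in\operatorname{dom}R$;

(iii) $\underline\lambda\le\lambda_k\le1$ and $0<\gamma_k\lambda_k\le2-\overline\eta$.

A *run* is any sequence satisfying (2) and Assumption 2.3. We set

$$a=\tfrac14\underline\lambda^2\underline\nu\,\overline\eta,\qquad \beta=L+\tau\sqrt{\overline\nu},\qquad d_k=\|y_k-x_k\|,\qquad \delta_k=G_v(x_k)-G_v(x_{k+1}).$$

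The standard Forward-Backward algorithm with step $1/L$ corresponds to $a=L/4$, $\beta=2L$ and $\underline\lambda=1$.

## 3 Convergence analysis

### 3.1 Descent properties

The first two estimates below are those of [1].

**Lemma 3.1.** *Under Assumption 2.1, every run satisfies, with $c=\underline\lambda^{-1}+2\beta/a$,*
$$\delta_k\ge a\,d_k^2,\qquad \operatorname{dist}(0,\partial G_v(y_k))\le\beta d_k,\qquad |G_v(x_k)-G_v(y_k)|\le c\,\delta_k .$$

*Proof.* Assumption 2.3, the convexity of $R$ and (2a) give
$$\delta_k\ge\lambda_k^2\Big(\frac1{\gamma_k\lambda_k}-\frac12\Big)\|y_k-x_k\|_{A_k}^2\ge a\,d_k^2 .$$
The second estimate follows from (2b), using the subgradient $\nabla F(y_k)-v+t_k$.

The function $G_v+\frac L2\|\cdot\|^2$ is convex. Its subgradient inequality at $y_k$ gives $G_v(y_k)-G_v(x_k)\le(\beta+L/2)d_k^2$. Its convexity on $[x_k,y_k]$ gives $G_v(x_k)-G_v(y_k)\le\delta_k/\lambda_k+Ld_k^2/2$. The third estimate follows. ∎

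### 3.2 Near-critical values

For $\eta>0$, call $x$ *$\eta$-critical* if $\operatorname{dist}(0,\partial G_v(x))\le\eta$. Let $V_\eta(v)$ be the set of values of $G_v$ at such points. Quantitative Sard theorems [15] bound the size of this set for sufficiently smooth functions. We bound it on average over $v$.

We start with a Gaussian smoothing of the convex conjugate, a device also used in online learning [16].

**Lemma 3.2.** *Let $\Phi$ be proper, lower semicontinuous and convex, with $\operatorname{dom}\Phi=\operatorname{dom}R$ bounded. Let $f=\Phi^*$, $\vartheta=\sqrt{2\pi}\,\eta$, and*
$$b(u)=\mathsf E f(u+\vartheta g)-f(u)\ge0 .$$

(i) *If $u+s\in\partial\Phi(x)$ and $\|s\|\le\eta$, then $0\le\Phi(x)-\langle u,x\rangle+f(u)\le2b(u)$.*

(ii) *For every $u_0\in\mathbb R^N$, $\mathsf E\,b(u_0+\sigma g)\le\pi\eta^2w/\sigma$.*

*Proof.* (i) We may assume that $s\neq0$. Take $x'\in\partial f(u)$ and let $\varphi(e)=f(u+e)-f(u)-\langle x',e\rangle$. This function is convex and nonnegative, and $\varphi(0)=0$. Since $x\in\partial f(u+s)$,
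$$\Phi(x)-\langle u,x\rangle+f(u)=f(u)-f(u+s)+\langle s,x\rangle\le f(u)-2f(u+s)+f(u+2s)\le\varphi(2s).$$
The mean of $\vartheta g$ conditionally on $\langle g,s\rangle>0$ is $2\eta s/\|s\|$. By Jensen's inequality,
$$b(u)=\mathsf E\varphi(\vartheta g)\ge\tfrac12\varphi(2\eta s/\|s\|)\ge\tfrac12\varphi(2s).$$

(ii) Let $\sigma'=(\sigma^2+\vartheta^2)^{1/2}$. Since $f(u+e)-f(u)\le\sup_{x\in\operatorname{dom}R}\langle e,x\rangle$,
$$\mathsf E\,b(u_0+\sigma g)=\mathsf E\big[f(u_0+\sigma'g)-f(u_0+\sigma g)\big]\le(\sigma'-\sigma)w\le\frac{\vartheta^2w}{2\sigma}.\qquad∎$$

Set $\Theta=1$ if $r=0$, and otherwise
$$\Theta=\Big(90+\frac{180\rho D}{\sigma\sqrt r}\Big)^r .$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, let $\eta>0$ and $h>0$. The Lebesgue measure of $V_\eta(v)+(-h,h)$ is bounded by a measurable function of $v$ whose expectation is at most*
$$210\,\Theta\,\big(h+\pi\eta^2w/\sigma\big).$$

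*Proof.* If $r=0$, apply Lemma 3.2 to $\Phi=F+R$. The measure is at most $2h+2b(v)$, and the claim follows.

Let $r\ge1$ and let $E$ be the range of $P$. After a translation, which changes $G_v$ by a constant, we have $\|Px\|\le D$ on $\operatorname{dom}R$. We use Lemma 3.2 with $\Phi=F+R+\rho\|P\cdot\|^2$, and set $B=b+h$.

*Step 1: regularity along $E$.* Let $x'\in\partial f(u)$ and $p(u)=Px'$. Since $\Phi-\frac\rho2\|P\cdot\|^2$ is convex,
$$(\forall x)\qquad \Phi(x)-\langle u,x\rangle+f(u)\ge\tfrac\rho2\|Px-p(u)\|^2. \tag{3}$$
Thus $p(u)$ does not depend on the choice of $x'$, and $p$ is continuous. For $e\in E$, (3) yields
$$0\le f(u+e)-f(u)-\langle p(u),e\rangle\le\frac{\|e\|^2}{2\rho},\qquad \|p(u+e)-p(u)\|\le\frac{\|e\|}\rho. \tag{4}$$

Hence $B(u+e)\le B(u)+\langle p',e\rangle+\|e\|^2/(2\rho)$, where $p'=\mathsf Ep(u+\vartheta g)-p(u)$. Taking $e=-\rho p'$ and using $B>0$ shows that $\|p'\|^2\le2B(u)/\rho$. Therefore
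$$\sqrt{B(u+e)}\le\sqrt{B(u)}+\|e\|/\sqrt{2\rho}.$$

Put $\varrho(u)=\sqrt{B(u)/(8\rho)}$. For fixed $v$ and $q\in E$, let
$$u_q=v+2\rho q,\qquad m(q)=\rho\|q\|^2-f(u_q).$$
Then $q\mapsto\varrho(u_q)$ is $\frac12$-Lipschitz, and (4) gives
$$\big|m(q+e)-m(q)-2\rho\langle q-p(u_q),e\rangle\big|\le\rho\|e\|^2. \tag{5}$$

*Step 2: covering the values.* Let $Z$ be the image under $P$ of the set of $\eta$-critical points. If $x$ is $\eta$-critical and $q=Px$, then $\operatorname{dist}(u_q,\partial\Phi(x))\le\eta$. Lemma 3.2(i) and (3) give
$$0\le G_v(x)-m(q)\le2b(u_q),\qquad \|q-p(u_q)\|\le6\varrho(u_q). \tag{6}$$

Choose a maximal family of disjoint closed balls of $E$, with centres $q_i\in Z$ and radii $\varrho_i=\varrho(u_{q_i})$. It is finite, because $Z$ is bounded and $B\ge h$. Write $B_i=B(u_{q_i})=8\rho\varrho_i^2$.

For every $q\in Z$ there is an $i$ with $\|q-q_i\|\le\varrho(u_q)+\varrho_i$. The Lipschitz bound then implies $\|q-q_i\|\le4\varrho_i$ and $B(u_q)\le9B_i$. By (5) and (6), $|m(q)-m(q_i)|\le64\rho\varrho_i^2=8B_i$. So $V_\eta(v)+(-h,h)$ is covered by the intervals with centres $m(q_i)$ and radii $26B_i$. Its measure is at most $52\sum_iB_i$.

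*Step 3: from the sum to an integral.* If some $\varrho_i>2D$, the family has a single member. In that case $\varrho(v)\ge\frac34\varrho_i$, so $B_i\le2B(v)$.

Otherwise, the intersection of the $i$th ball with $\{\|q\|\le D\}$ contains a ball of radius $\varrho_i/2$. On the $i$th ball we have $\varrho_i/2\le\varrho(u_q)\le3\varrho_i/2$. By (4) and (6), we also have $\|q-p(u_q)\|\le9\varrho_i\le18\varrho(u_q)$ there. Let $\omega_r$ be the volume of the unit ball of $E$. In both cases,
$$\sum_iB_i\le2B(v)+4\cdot3^r\int_{q\in E,\ \|q\|\le D}\mathbf 1_{\{\|q-p(u_q)\|\le18\varrho(u_q)\}}\frac{B(u_q)}{\omega_r\varrho(u_q)^r}\,dq. \tag{7}$$

*Step 4: averaging.* Let $\phi$ be the density of $v$. Take the expectation of the integral in (7), and change variables from $(v,q)$ to $(u_q,q)$. For fixed $u$, the indicator restricts $q$ to a set of volume $18^r\omega_r\varrho(u)^r$. The expectation is therefore at most
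$$18^r\int_{\mathbb R^N}B(u)\sup_{q\in E,\ \|q\|\le D}\phi(u-2\rho q)\,du .$$

Let $\theta=4\rho^2D^2/(\sigma^2r)$. Since
$$\|Pu-2\rho q\|^2\ge\frac{\|Pu\|^2}{1+\theta}-\frac{4\rho^2\|q\|^2}\theta,$$
the supremum is at most $\mathrm e^{r/2}(1+\theta)^{r/2}$ times the density of $\mathcal N(0,\sigma^2(\mathrm I_N+\theta P))$. This law is a mixture of translates of the law of $v$. By Lemma 3.2(ii), the mean of $B$ under it is at most $h+\pi\eta^2w/\sigma$.

Finally, $54\sqrt{\mathrm e}\le90$ and $52(2+4\Theta)\le210\,\Theta$. ∎

### 3.3 Convergence result

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Fix $\tau$ and the constants of Assumption 2.3, and let*
$$M=210\,\Theta\Big(\frac3{\underline\lambda}+\frac{4\beta}a+\frac{2\pi\beta^2w}{a\sigma}\Big).$$

(i) *For almost every $v$, every run has finite length and converges to a critical point of $G_v$.*

*Consider now a run depending measurably on $v$, and let $\Delta>0$ satisfy $\mathsf E[G_v(x_0)-\min G_v]\le\Delta$.*

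(ii) *For $0<\varepsilon<\sqrt{\Delta/a}$,*
$$\mathsf E\,\#\{k:\|y_k-x_k\|>\varepsilon\}\le1+M\Big\lceil\log_2\frac{\Delta}{a\varepsilon^2}\Big\rceil .$$

(iii) $\mathsf E\sum_{k}\|x_{k+1}-x_k\|\le5\sqrt{M\Delta/a}$.

*Proof.* Let $\epsilon>0$, and consider the indices $k$ with $\epsilon<\delta_k\le2\epsilon$. The intervals $(G_v(x_k)-\epsilon,G_v(x_k))$ are disjoint. By Lemma 3.1, they lie in $V_\eta(v)+(-h,h)$, where $\eta^2=2\beta^2\epsilon/a$ and $h=(2c+1)\epsilon$. Proposition 3.1 thus provides a measurable function $n_\epsilon$ such that, for all runs,
$$\#\{k:\epsilon<\delta_k\le2\epsilon\}\le n_\epsilon(v),\qquad \mathsf E\,n_\epsilon(v)\le M. \tag{8}$$

(i) The series $\sum_{j\ge0}2^{-j/2}n_{2^{-j}}(v)$ has finite expectation, so it converges for almost every $v$. Only finitely many $\delta_k$ exceed $1$, and $d_k\le\sqrt{\delta_k/a}$. Hence $\sum_kd_k<\infty$ for every run, and $(x_k)$ and $(y_k)$ have a common limit. This limit is critical, by Lemma 3.1 and the closedness of the graph of $\partial R$.

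(ii) If $d_k>\varepsilon$, then $\delta_k>a\varepsilon^2$. The expected number of indices with $\delta_k>\Delta$ is at most $1$. The others are counted by (8) with $\epsilon=2^{-j}\Delta$, for $1\le j\le\lceil\log_2(\Delta/(a\varepsilon^2))\rceil$.

(iii) Let $\epsilon_0=\Delta/M$. If $\delta_k>\epsilon_0$, then $d_k\le\delta_k/\sqrt{a\epsilon_0}$. Applying (8) to the remaining indices gives
$$\mathsf E\sum_kd_k\le\frac{\Delta}{\sqrt{a\epsilon_0}}+M\sum_{j\ge0}\sqrt{\frac{2^{-j}\epsilon_0}a}\le5\sqrt{\frac{M\Delta}a}.\qquad∎$$

For convex problems and the standard Forward-Backward algorithm, $M=O(1+Lw/\sigma)$. The factor $Lw/\sigma$ cannot be improved.

**Proposition 3.2.** *Let $F=0$ and let $R$ be the indicator function of $[-1,1]^N$, so that $w=N\sqrt{2/\pi}$. If $0<\varepsilon<\sigma/(NL)\le1$, the Forward-Backward iterates with step $1/L$ and $x_0=0$ satisfy*
$$\mathsf E\,\#\{k:d_k>\varepsilon\}\ge\frac{LN}{10\sigma}\log\frac{\sigma}{NL\varepsilon}.$$

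*Proof.* Consider the $N$ disjoint events on which one $|v_i|$ lies in $(L\varepsilon,\sigma/N)$ and all the others exceed $\sigma/N$. On such an event, at least $\lfloor L/|v_i|\rfloor\ge L/(2|v_i|)$ steps are longer than $\varepsilon$. The density of $|v_i|$ on this interval is at least $0.48/\sigma$. The condition on the other coordinates has probability at least $(1-0.8/N)^{N-1}\ge0.44$. Integration gives the claim. ∎

**Remark 3.1.**

(i) The KL property, the continuity of $R$ on its domain, and the additional relaxation condition [1, Assumption 2.5] are not used. In exchange, the domain is bounded and a null set of vectors $v$ is excluded.

(ii) Assertion (i) is in the spirit of the genericity results [8–10]. The contribution lies in the explicit bounds (ii) and (iii).

(iii) The algorithm enters only through Lemma 3.1. Taking $y_k=x_{k+1}$ shows that Theorem 3.1 holds for every method satisfying the sufficient decrease and relative error conditions of [2] on Problem (1).

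## 4 Lower bound

**Theorem 4.1.** *Fix $L$, $\tau$ and the constants of Assumption 2.3. There exists $r_0$ such that the following holds whenever $r_0\le r\le N$ and $\varsigma=\sigma\sqrt N\le r^{-10}$.*

*Let $R$ be the indicator function of the closed unit ball. There is a function $F$ satisfying Assumptions 2.1 and 2.2, with rank $r$, $\rho=L$ and $D=1$, such that, with probability at least $1-2\mathrm e^{-r/2}$, every run from $x_0=0$ satisfies*
$$\sum_k\|x_{k+1}-x_k\|\ge\varsigma^{-r/200}\qquad\text{and}\qquad\|y_k-x_k\|>\sigma\varsigma^{2r}\quad\text{for all }k<\varsigma^{-r/200}.$$

The graph of $F$ is a tree of straight valleys. In each valley the iterates drift downhill, which compares one coordinate of $v$ with a built-in slope. Successive comparisons perform a bisection, and the position in the tree records the result. The run ends in a square where two coordinates of the noise have been cancelled to exponential accuracy. There it must follow a long spiral, of the kind used in [6].

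Unlike the slowdown in [17], which comes from passing close to saddle points, this one forces the path itself to be long. Below, $r$ is always taken large enough, and $C$ denotes constants depending only on those fixed in the theorem.

### 4.1 Construction of the objective

Let $\ell$ be the largest even integer with $2^{12\ell}\le1/\varsigma$. Set
$$J=\lfloor r/2\rfloor-1,\quad Q=J\ell,\quad n=Q/2,\quad\kappa=2^{-n/3},\quad D_0=4^\ell r,\quad s=\frac1{10D_0},$$
$$\alpha=\min\Big\{1,\frac a{\tau\sqrt{\overline\nu}}\Big\},\qquad\omega=\frac\alpha{200},\qquad\Lambda=\frac{22Q}{\omega^2}.$$
Let $(e_i)$ be the canonical basis, and let $P$ project onto the first $r$ coordinates.

We define a binary tree of *cells* $S$, with centres $p_S$ and levels $\operatorname{lev}S\in\{0,\dots,2Q\}$. The root is centred at $0$. A cell of level less than $2Q$ is a segment, and its two children are centred at its endpoints.

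- Cells of level $2j<2Q$ are *probes*. They have half-length $1$, and are parallel to $e_1$ if $j<n$ and to $e_2$ otherwise.
- Cells of level $2j+1$ are *registers*. Write $j=Jj'+i-1$ with $1\le i\le J$. A register has half-length $3^{\ell-j'}$. It is parallel to $e_{2i+1}$ if it lies at the positive end of its parent, and to $e_{2i+2}$ otherwise.
- Cells of level $2Q$ are squares of half-side $3$, parallel to $e_1$ and $e_2$.

All cells lie in the ball of radius $D_0-1$, and each is orthogonal to its parent.

**Lemma 4.1.** *Two distinct cells are at distance at least $1$, unless one is the parent of the other.*

*Proof.* Cells are boxes with integer vertices, so it suffices to prove disjointness. Let $T$ be a register of half-length $l$, associated with the pair of coordinates $(2i+1,2i+2)$. Later registers use this pair with half-lengths $l/3,l/9,\dots$. Hence:

(†) On the subtree rooted at a child of $T$, both coordinates differ by less than $l/2$ from their values at the corresponding endpoint of $T$.

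If $S$ is a probe, (†) applied to its children separates $S$ from its other descendants. If $S$ is a register, its grandchildren differ from it in one of the first two coordinates. They use another pair, since $J\ge2$, so (†) separates $S$ from their descendants.

It remains to separate the subtrees of two siblings. For children of a register, this follows from (†). The children $T_+$ and $T_-$ of a probe differ in one of the first two coordinates. Measured from the centre of $T_-$, the coordinate along $T_-$ has modulus less than $l/2$ on the subtree of $T_+$, and more than $l/2$ on the proper descendants of $T_-$. The same holds with $T_+$ and $T_-$ exchanged. ∎

Along each branch we keep two intervals $I_1$ and $I_2$, initially $[-s,s]$. A probe parallel to $e_i$ receives the slope $c_S=\operatorname{mid}(I_i)e_i$. It passes the upper half of $I_i$ to the child at its positive end, and the lower half to the other child. Registers have $c_S=0$. Squares have $c_S=\operatorname{mid}(I_1)e_1+\operatorname{mid}(I_2)e_2$.

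For segments, put $U_S=0$. For a square, let $(\varrho,\theta)$ be polar coordinates in the first two variables, centred at $p_S+e_1$, and put
$$U_S=\kappa^2\chi(\varrho)\big(\varrho-\cos(\varrho/\kappa-\theta)\big).$$
Here $\chi$ is a fixed $C^2$ function, equal to $1$ on $[1/4,2]$ and supported in $[1/8,3]$. Thus $|U_S|\le C\kappa^2$, $\|\nabla U_S\|\le C\kappa$ and $\|\nabla^2U_S\|\le C$. Define
$$V_S(x)=\Lambda\operatorname{dist}(x,S)^2-10\operatorname{lev}S+\langle c_S,x\rangle+U_S(x),\qquad V_\emptyset(x)=10+\Lambda\|x-Px\|^2 .$$

We smooth the minimum of these functions as in [18]:
$$\tilde F(x)=\min_\pi\Big\{\sum_S\pi_SV_S(x)+\tfrac12(\|\pi\|^2-1)\Big\},$$
where $\pi$ ranges over the probability vectors indexed by the cells and $\emptyset$. The minimizer is the projection of $(-V_S(x))_S$ onto the simplex. Call $S$ *active* at $x$ if $\pi_S>0$. Then
$$\nabla\tilde F=\sum_S\pi_S\nabla V_S,\qquad\min_SV_S-\tfrac12\le\tilde F\le\min_SV_S,\qquad S\text{ active}\ \Rightarrow\ V_S<\min_{S'}V_{S'}+1. \tag{9}$$
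If only $S$ is active, then $\tilde F=V_S$.

The term $\Lambda\|x-Px\|^2$ is common to all the $V_S$, and the rest depends only on $Px$. On the ball of radius $D_0$, comparison with $V_\emptyset$ shows that an active cell lies within $2\omega$ of $Px$. By Lemma 4.1, at most three indices are active near any given point. Since $\pi$ is a $1$-Lipschitz function of $(V_S)_S$, it follows that $\nabla\tilde F$ is $C_0\Lambda^2$-Lipschitz on this ball, for an absolute constant $C_0$. We finally set
$$F(x)=\zeta D_0^{-2}\tilde F(D_0x),\qquad\zeta=\Lambda^{-2}\min\{L/C_0,\ \underline\lambda\,\underline\nu/2\}.$$
Assumptions 2.1 and 2.2 hold as announced.

### 4.2 Behaviour of the iterates

Assume that $\|v\|\le2\varsigma$, and let $\tilde v=D_0v/\zeta$. Since $\Lambda^2D_0^2\le Cr^42^{6\ell}\le C/(r\varsigma)$, we have $20\varsigma D_0^2\le\zeta$, and so $\|\tilde v\|\le s$. Put
$$\tilde x_k=D_0x_k,\qquad\Gamma=\tilde F-\langle\tilde v,\cdot\rangle,\qquad W_S=V_S-\langle\tilde v,\cdot\rangle .$$
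On the ball of radius $D_0$,
$$\big|W_S-\Lambda\operatorname{dist}(\cdot,S)^2+10\operatorname{lev}S\big|\le\tfrac12. \tag{10}$$
We have $\Gamma(\tilde x_k)\le\Gamma(0)\le0$. By (9) and (10), $\emptyset$ is never active along the run, and every active cell lies within $\omega$ of $\tilde x_k$.

By (2a), $d_k\le2\|\nabla F(x_k)-v\|/(\underline\lambda\,\underline\nu)$. Consequently,
$$\|\tilde x_{k+1}-\tilde x_k\|\le D_0d_k\le\Lambda^{-2}\|\nabla\Gamma(\tilde x_k)\|\le\omega. \tag{11}$$
So $y_k$ is interior to the unit ball, and (2b) gives $\|\nabla F(x_k)-v\|\le\tau\sqrt{\overline\nu}\,d_k$. Together with Lemma 3.1, this yields
$$\Gamma(\tilde x_k)-\Gamma(\tilde x_{k+1})\ge\alpha\|\nabla\Gamma(\tilde x_k)\|\,\|\tilde x_{k+1}-\tilde x_k\|,\qquad\nabla\Gamma(\tilde x_k)\to0. \tag{12}$$

We say that $S$ is *entered at time $k$* if $\|\tilde x_k-p_S\|\le3\omega$ and, from time $k$ on, only $S$ and its descendants are active. The root is entered at time $0$.

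At points whose projection onto the affine hull of $S$ lies in $S$, we can write
$$W_S=\Lambda q^2+\psi .$$
Here $q(x)$ is the norm of the component of $x-p_S-\tilde v/(2\Lambda)$ orthogonal to $S$, and $\psi$ depends only on the coordinates along $S$.

**Lemma 4.2.** *Suppose that $S$ is entered at time $k$ and that $\psi$ is $\mu$-Lipschitz, with $\mu>0$. There is $k'\ge k$ such that $\tilde x_k,\dots,\tilde x_{k'}$ lie within $1/8$ of $p_S$ and $\Lambda q(\tilde x_{k'})^2\le\mu^2/8$.*

*Proof.* From time $k$ on, only $S$ is active at iterates within $1/2$ of $p_S$. Write $q_i=q(\tilde x_i)$. As long as $\|\tilde x_i-p_S\|\le1/8$ and $\alpha\Lambda q_i\ge\mu$, (12) gives
$$\Lambda(q_i^2-q_{i+1}^2)\ge(2\alpha\Lambda q_i-\mu)\|\tilde x_{i+1}-\tilde x_i\|\ge\alpha\Lambda q_i\|\tilde x_{i+1}-\tilde x_i\|.$$
Hence $\|\tilde x_{i+1}-\tilde x_i\|\le2(q_i-q_{i+1})/\alpha$. Since $q_k\le4\omega$, the total distance travelled is at most $8\omega/\alpha=0.04$, so the first condition persists. The second must eventually fail, because the gradients tend to zero. At that time, $\Lambda q^2\le\mu^2/(\alpha^2\Lambda)\le\mu^2/8$. ∎

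On a segment $S$, the function $\psi$ is affine. Let $\mu_S\le1$ be the modulus of its slope, and assume that $\mu_S>0$ for all segments.

**Lemma 4.3.** *Suppose that a segment $S$ is entered at time $k$. Let $S'$ be its child at the end towards which $\psi$ decreases. Then $S'$ is entered at some time $k^+>k$, and $\|\nabla\Gamma(\tilde x_i)\|\ge\mu_S$ for $k\le i<k^+$.*

*Proof.* Let $e$ be the unit vector pointing from $p_S$ to $p_{S'}$, and let $t=\langle x-p_S,e\rangle$. Then $\psi=\psi_0-\mu_St$. By Lemma 4.2, $\Gamma(\tilde x_{k'})\le\psi_0+\mu_S/4$.

No later iterate can lie within $\omega$ of $S$ with $-\frac12\le t<-\frac14$. Indeed, only $S$ would be active there, and $\Gamma$ would exceed this bound. Cells active at consecutive iterations are within $3\omega$ of each other, so they are equal or adjacent in the tree. Thus, from time $k$ on, only $S$ and the subtree of $S'$ can be active, and $t\ge-\frac14$ whenever $S$ is active.

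Suppose that $S$ is active at such an iterate $x$, and let $t'=\langle x-p_{S'},e\rangle$. By orthogonality,
$$\operatorname{dist}(x,S')^2-\operatorname{dist}(x,S)^2\le\min\{t',0\}^2 .$$
Since $W_S<W_{S'}+1$, (10) forces $t'<-2/\sqrt\Lambda$. Therefore
$$\langle\nabla W_S(x),e\rangle=-\mu_S,\qquad\langle\nabla W_{S'}(x),e\rangle=2\Lambda t'-\langle\tilde v,e\rangle\le-1 .$$
No other cell is active at $x$, so $\|\nabla\Gamma(x)\|\ge\mu_S$.

By (12), there is thus a last time $k^+-1$ at which $S$ is active. The point $\tilde x_{k^+}$ is within $2\omega$ of $S$ and within $\omega$ of $S'$, hence within $3\omega$ of $p_{S'}$. So $S'$ is entered at time $k^+$.

Finally, suppose that $k\le i<k^+$ and that $S$ is inactive at $\tilde x_i$. Then $\Gamma(\tilde x_i)\ge\Gamma(\tilde x_{k^+-1})\ge-10\operatorname{lev}S-2$. By (9) and (10), each active cell $T$ satisfies $\Lambda\operatorname{dist}(\tilde x_i,T)^2\ge7$. There are at most two such cells, and they are boxes with a common point. The gradients of their squared distances therefore have a nonnegative inner product. Hence $\|\nabla\Gamma(\tilde x_i)\|\ge\sqrt{14\Lambda}-1\ge\mu_S$. ∎

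### 4.3 Proof of Theorem 4.1

Each number $\zeta\mu_S/D_0$ is the distance from $v$ to one of at most $2^{n+1}+r$ fixed hyperplanes. A given distance is at most $\sigma\varsigma^r$ with probability at most $\varsigma^r$. Moreover, $2^n\le\varsigma^{-r/48}$ and $\mathsf P(\|v\|>2\varsigma)\le\mathrm e^{-N/2}$. So, with probability at least $1-2\mathrm e^{-r/2}$, we have $\|v\|\le2\varsigma$ and all these distances exceed $\sigma\varsigma^r$. We work on this event.

By Lemma 4.3, every run enters a square $S$. At a probe parallel to $e_i$, it takes the positive end exactly when $\tilde v_i>\operatorname{mid}(I_i)$. After $n$ bisections of each interval,
$$\|c_S-\tilde v_1e_1-\tilde v_2e_2\|\le\sqrt2\,s\,2^{-n}\le\kappa^3/4 .$$

From then on, only $S$ is active. On the annulus $\frac12\le\varrho\le\frac32$, the vector field $\partial_\theta+\kappa\partial_\varrho$ has norm at most $2$, and the derivative of $U_S$ along it equals $\kappa^3$. Hence, at iterates in this annulus,
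$$\|\nabla\Gamma\|\ge\kappa^3/4. \tag{13}$$

Apply Lemma 4.2 with $\mu=C\kappa$. At the resulting time $k'$ we have $|\varrho-1|\le1/8$. By (12) and (13), the run leaves the annulus at a first time $k''>k'$.

The oscillation of $\psi$ on $\{\varrho\le2\}$ is at most $C\kappa^2$. So, between $k'$ and $k''$, both $\Lambda q^2$ and the total decrease of $\Gamma$ are at most $C\kappa^2$. By (11), each of these steps has length at most $C\kappa\Lambda^{-3/2}\le\kappa/100$.

Lift $\theta$ continuously along the polygonal path, and let $\varphi=\varrho/\kappa-\theta$. Then
$$|\varphi_{k+1}-\varphi_k|\le\frac2\kappa\|\tilde x_{k+1}-\tilde x_k\|\le\frac1{50}.$$
When $|\sin\varphi_k|\ge1/2$, the radial derivative of $\Gamma$ has modulus at least $\kappa/4$. By (12), the step then decreases $\Gamma$ by at least $\alpha\kappa^2|\varphi_{k+1}-\varphi_k|/8$. Each interval $[i\pi,(i+1)\pi]$ crossed by $\varphi$ therefore costs at least $\alpha\kappa^2/4$. It follows that $|\varphi_{k''}-\varphi_{k'}|\le C$.

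Since $\varrho$ changes by at least $3/8$, the angle $\theta$ changes by at least $3/(8\kappa)-C\ge1/(4\kappa)$. As $\varrho\ge1/4$ along the path,
$$\sum_{k<k''}\|x_{k+1}-x_k\|\ge\frac{2^{n/3}}{16D_0}\ge2^{r\ell/13}\ge\varsigma^{-r/200}.$$

Each step is shorter than $1$, so $k''\ge\varsigma^{-r/200}$. For $k<k''$, Lemma 4.3 and (13) give $\|\nabla F(x_k)-v\|\ge\sigma\varsigma^r$. Hence $d_k\ge\sigma\varsigma^r/(\tau\sqrt{\overline\nu})>\sigma\varsigma^{2r}$. ∎

**Remark 4.1.**

(i) Let $r$ be large, $r\le N$ and $\sigma\le N^{-11}$. For problems on the unit ball with $\rho=L$, Theorem 3.1 gives $M\le\sigma^{-2r}$. In the example above the expected initial gap is bounded. So neither assertion (ii) nor assertion (iii) of Theorem 3.1 can hold with $M$ replaced by $\sigma^{-c'r}$, for a small absolute constant $c'>0$. This is the sense in which the smoothed complexity is $\sigma^{-\Theta(r)}$.

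(ii) The function $F$ has exponentially many pieces. Theorem 4.1 concerns the algorithm on the class defined by Assumptions 2.1 and 2.2. It is not a statement of computational hardness.

## 5 Application to image reconstruction

In the observation model of [1], the data $z_m$ are independent Gaussian variables with means $[H\overline x]_m$ and variances $a_m[H\overline x]_m+b_m$. The image $\overline x$ and the matrix $H$ have nonnegative entries, $a_m\ge0$, and $b_m>0$. We assume that $H$ is injective, with smallest singular value $s_{\min}$. The penalty $R$ is any function satisfying Assumption 2.1(i) whose domain lies in $[0,+\infty)^N$.

### 5.1 Least squares

**Corollary 5.1.** *For the objective $\frac12\|Hx-z\|^2+R(x)$ and the Forward-Backward algorithm with step $\|H\|^{-2}$, the conclusions of Theorem 3.1 hold with respect to the law of $z$, with*
$$M=O\Big(1+\frac{\|H\|^2\,w}{s_{\min}\min_m\sqrt{b_m}}\Big).$$

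*Proof.* The linear term $H^\top z$ is Gaussian, with covariance at least $\sigma^2\mathrm I_N$ for $\sigma=s_{\min}\min_m\sqrt{b_m}$. It is therefore distributed as the sum of $\sigma g$ and an independent vector. Conditioning on the latter gives (8) with $r=0$. ∎

The usual deterministic bound is proportional to $s_{\min}^{-2}$. At a fixed noise level, this one is proportional to $s_{\min}^{-1}$.

### 5.2 Signal-dependent likelihood

The neg-log-likelihood is $F_z(x)=\sum_m\varphi_m([Hx]_m,z_m)$, where
$$\varphi_m(u,z)=\frac{(u-z)^2}{2(a_mu+b_m)}+\frac12\log(a_mu+b_m).$$
We extend it smoothly outside a neighbourhood of $\operatorname{dom}R$. The data now enter nonlinearly, so Theorem 3.1 does not apply. Its counting argument still does, with a constant that may be exponential in $N$.

**Proposition 5.1.** *Fix $\tau$ and the constants of Assumption 2.3. Let $\Omega_j$ be the event that $|z_m|\le j$ and $|a_mz_m+b_m|\ge1/j$ for all $m$. For the objective $F_z+R$ and $0<\epsilon\le1$, the count in (8) is bounded on $\Omega_j$, over all runs, by a function $n_\epsilon(z)$ such that $\mathsf E[\mathbf 1_{\Omega_j}n_\epsilon]$ is bounded independently of $\epsilon$. In particular, for almost every $z$, every run has finite length and converges to a critical point.*

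*Proof.* We have $\partial_z\partial_u\varphi_m=-(a_mz+b_m)/(a_mu+b_m)^2$. On $\Omega_j$, the map $z_m\mapsto\partial_u\varphi_m$ is thus at most two-to-one, with derivative bounded away from zero. Since $H^\top$ is surjective, the law of $\nabla F_z(x)$ restricted to $\Omega_j$ has a bounded density, uniformly in $x\in\operatorname{dom}R$. The maps $\nabla F_z$ are also uniformly bounded and Lipschitz there.

Let $\eta$ range over a bounded interval. If $\|\nabla F_z(x)+t\|\le\eta$ with $t\in\partial R(x)$, then $x+t$ lies in a fixed ball. Take an $\eta$-net $(u_i)$ of this ball with $O(\eta^{-N})$ points, and put $x^i=\operatorname{prox}_R(u_i)$ and $t^i=u_i-x^i$.

For some $i$, both $\|x-x^i\|$ and $\|t-t^i\|$ are at most $\eta$. Then $\|\nabla F_z(x^i)+t^i\|=O(\eta)$. By weak convexity, the objective values at $x$ and $x^i$ differ by $O(\eta^2)$. For each $i$, the event $\|\nabla F_z(x^i)+t^i\|=O(\eta)$ has probability $O(\eta^N)$ within $\Omega_j$.

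The $\eta$-critical values are therefore covered by intervals of length $O(\eta^2)$ whose expected number is bounded. We conclude as in Theorem 3.1, since $\bigcup_j\Omega_j$ has probability one. ∎

For injective $H$, neither a semi-algebraic penalty nor the semi-algebraic approximation of the logarithm used in [1] is thus needed. When $H$ has a kernel, the data do not perturb every direction, and the results of this section do not apply.
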